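\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=.9in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Taylor Learning by Leaving One Out}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schmidt's Taylor learning theorem states that polynomials can learn a
subexponential analytic function from noiseless data with a subgaussian
marginal. The original argument estimates derivatives from samples that fall
near one point. In this paper, we take the lowest-degree polynomial through all
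of the data and obtain the theorem from a single elementary inequality for its
leave-one-out errors. The same parameter-free algorithm serves every admissible
distribution, with or without atoms, and its sample complexity is explicit.
\end{abstract}

\section{Introduction}

A model that passes through its training data need not predict anything else.
One way to test it is to hide a data point, refit, and measure the error at the
hidden point. For independent samples from one distribution, it makes no
difference on average which point is hidden. So if the \emph{sum} of these
errors grows more slowly than the sample size, the expected risk tends to zero.

We use this principle to give a short proof of the main theorem of Schmidt
\cite[Theorem 1]{schmidt}. The argument in \cite{schmidt}, the only earlier one
we know of, splits the risk into a body and two tails, truncates a Taylor
series, locates a point in the support of the marginal, shows that many samples
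land near that point, and appeals to the accuracy of finite differences. We need
none of these steps. Our tools are Rolle's theorem, Tonelli's theorem, and the
inequalities of Cauchy--Schwarz and Markov.

Both underlying ideas are classical. The first is Cauchy's remainder formula for
polynomial interpolation (\cite[Theorem 3.1.1]{davis}). It is well known that
the interpolants of an entire function converge along any sequence of distinct
nodes in a bounded interval (see e.g.\ \cite[Theorem 2]{yarotsky}); in our
problem, however, the nodes may repeat and need not stay bounded. The second is
the leave-one-out identity of Luntz and Brailovsky \cite{luntz}, combined with a
count of the points whose removal can cause an error, as in the bounds for
support vector machines (\cite[Ch.\ 10]{vapnik}) and one-inclusion prediction
(\cite{hlw}). For learning from interpolated examples in general, see
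\cite{anthony}. Our contribution is the observation that the two ideas fit
together: the factorial in the remainder formula absorbs the count, however many
distinct nodes there happen to be.

Section~\ref{sec:background} recalls the remainder formula, with its proof, and
the relevant notion of learning. Section~\ref{sec:theorem} states the theorem,
derives it from one lemma, and then proves that lemma.

\section{Background}\label{sec:background}

\subsection{Interpolation and Analytic Functions}

For a set $Z\subset\R$ of $d\geq1$ points and a function $f:\R\to\R$, the
\emph{Lagrange interpolant}
\[
L_Zf(x):=\sum_{z\in Z}f(z)\prod_{z'\in Z\setminus\{z\}}\frac{x-z'}{z-z'}
\]
has degree less than $d$ and agrees with $f$ on $Z$. If $f$ is smooth and
$x\notin Z$, then for some $\xi$ in the convex hull of $Z\cup\{x\}$,
\begin{equation}\label{eq:remainder}
f(x)-L_Zf(x)=\frac{f^{(d)}(\xi)}{d!}\prod_{z\in Z}(x-z).
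\end{equation}
To see this, choose $\lambda$ so that
$g(t):=f(t)-L_Zf(t)-\lambda\prod_{z\in Z}(t-z)$ vanishes at $t=x$. Then $g$
vanishes at the $d+1$ points of $Z\cup\{x\}$, and applying Rolle's theorem $d$
times gives a $\xi$ with $0=g^{(d)}(\xi)=f^{(d)}(\xi)-\lambda\,d!$.

\begin{definition}[\cite{schmidt}]\label{def:subexp}
A function $f:\R\to\R$ is \emph{subexponential} with constant $K>0$ if it equals
its Taylor series about $0$ on all of $\R$ and $|f^{(n)}(0)|\leq K^n$ for every
$n\geq1$.
\end{definition}

We will not need a bound for $n=0$. Differentiating the series term by term
gives, for $d\geq1$ and $t\in\R$,
\begin{equation}\label{eq:derivative}
|f^{(d)}(t)|\leq\sum_{j=0}^\infty K^{d+j}\frac{|t|^j}{j!}=K^de^{K|t|}.
\end{equation}

\subsection{\texorpdfstring{$\Pc$}{P}-Learnability}

Let $\Pb$ be a probability measure on labeled points $(x,y)\in\R\times\R$, and
let $\Pb_\Xc$ be the marginal of $x$. The \emph{risk} of a model $h:\R\to\R$ is
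its expected cost $r(h):=\int|y-h(x)|\,d\Pb(x,y)$. An \emph{algorithm} for a
hypothesis class $\Hc$ assigns a model $\hat y_S\in\Hc$ to each finite sample
$S$.

\begin{definition}[\cite{schmidt}]\label{def:learnable}
Given a family $\Pc$ of such measures, $\Hc$ is \emph{$\Pc$-learnable} if some
algorithm and some function $\mu:(0,1)^2\to\mathbb{N}$ satisfy
\[
\Pb^m\Big(r(\hat y_S)-\inf_{h\in\Hc}r(h)>\eps\Big)<\delta
\]
for all $\eps,\delta\in(0,1)$, all $m>\mu(\eps,\delta)$, and all $\Pb\in\Pc$,
where $S\sim\Pb^m$. It is \emph{$\Pc$-nonuniform learnable} if it is
$\{\Pb\}$-learnable for every $\Pb\in\Pc$.
\end{definition}

\begin{remark}
Taken literally, the nonuniform notion lets the algorithm depend on $\Pb$, so
that it could ignore the data and return Taylor polynomials of the true target.
We make no use of this freedom. Our algorithm is fixed in advance and sees only
the sample.
\end{remark}

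\begin{definition}[\cite{schmidt}]\label{def:subgaussian}
The marginal $\Pb_\Xc$ is \emph{subgaussian} with constant $c>0$ if
$\Pb_\Xc(|x|>t)\leq e^{-ct^2}$ for every $t\geq0$.
\end{definition}

We use this condition only through one exponential moment. For $K>0$, Tonelli's
theorem gives
\begin{equation}\label{eq:moment}
\Eb\,e^{10K|x|}
=1+10K\int_0^\infty e^{10Kt}\,\Pb_\Xc(|x|>t)\,dt
\leq 1+10K\int_{\R}e^{10Kt-ct^2}\,dt=:B,
\end{equation}
and completing the square shows that $B=1+10K\sqrt{\pi/c}\;e^{25K^2/c}$.

\section{Taylor Learning Theorem}\label{sec:theorem}

In Section~\ref{subsec:theorem} we specify the algorithm and reduce the theorem
to a deterministic inequality. That inequality is proved in
Section~\ref{subsec:lemma}.

\subsection{The Theorem}\label{subsec:theorem}

The algorithm is interpolation. Given $S=((x_1,y_1),\ldots,(x_m,y_m))$, discard
each pair whose input has already appeared, and let $\hat y_S$ be the polynomial
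of least degree through the remaining pairs. On each of the finitely many Borel
sets that specify which inputs coincide, $\hat y_S(x)$ is a rational function of
$(S,x)$, so all quantities below are measurable.

\begin{theorem}\label{theorem:main}
Let $\Pc$ consist of the measures $\Pb$ on $\R\times\R$ such that
\begin{enumerate}
\item $\Pb_\Xc$ is subgaussian, with some constant $c$, and
\item $y=f(x)$ almost surely, where $f$ is subexponential with some constant $K$.
\end{enumerate}
Then the class $\Hc=\R[x]$ of polynomials is $\Pc$-nonuniform learnable. More
precisely, for every $\Pb\in\Pc$, $m\geq1$ and $\eps>0$, interpolation satisfies
\begin{equation}\label{eq:main}
\Pb^m\big(r(\hat y_S)>\eps\big)\leq\frac1\eps\sqrt{\frac{B}{m+1}},
\end{equation}
where $B=B(K,c)$ is the constant in \eqref{eq:moment}.
\end{theorem}

The first assertion is Schmidt's theorem. To prove it, we put the test point and
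the $m$ training points in one list. By symmetry, the expected risk is a
$1/(m+1)$ share of the expected total leave-one-out error of this list. The next
lemma bounds that total in terms of the largest entry alone, whatever the length
of the list.

\begin{lemma}\label{lemma:loo}
Let $f$ be subexponential with constant $K$, let $m\geq1$, and let
$x_0,\ldots,x_m\in[-R,R]$, with repetitions allowed. Put
$Z_i:=\{x_j:j\neq i\}$ and $\Delta_i:=|f(x_i)-L_{Z_i}f(x_i)|$. Then
\[
\Delta_0+\cdots+\Delta_m\leq e^{5KR}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{theorem:main}]
Draw $x_0,\ldots,x_m$ independently from $\Pb_\Xc$, and let $R:=\max_i|x_i|$.
The sample $S=((x_i,f(x_i)))_{i=1}^m$ has law $\Pb^m$, and $\hat y_S=L_{Z_0}f$.
Since $x_0$ is independent of $S$, we have $\Eb\,r(\hat y_S)=\Eb\,\Delta_0$.
Swapping $x_0$ with $x_i$ shows that $\Eb\,\Delta_0=\Eb\,\Delta_i$ for every
$i$. Therefore
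\[
(m+1)\,\Eb\,r(\hat y_S)
=\Eb\sum_{i=0}^m\Delta_i
\leq\Eb\,e^{5KR}
\leq\sqrt{\Eb\,e^{10KR}}
\leq\sqrt{(m+1)B}.
\]
The first inequality is Lemma~\ref{lemma:loo}, the second is Cauchy--Schwarz,
and the third follows from $e^{10KR}\leq\sum_ie^{10K|x_i|}$ and
\eqref{eq:moment}. Markov's inequality now gives \eqref{eq:main}. Since
$\inf_{h\in\Hc}r(h)\geq0$, Definition~\ref{def:learnable} holds for $\{\Pb\}$
with $\mu(\eps,\delta)=\lceil B/(\eps\delta)^2\rceil$.
\end{proof}

\begin{remark}
The sample complexity depends on $\Pb$ only through $K$ and $c$, so learning is
uniform once these two constants are fixed. Moreover, any marginal with
$\Eb\,e^{10K|x|}<\infty$ will do, with this moment in place of $B$.
\end{remark}

\begin{remark}
Interpolation is itself a form of Taylor learning. Estimate $f^{(j)}(p)$, for
$j<|Z|$, by the finite-difference formula on $Z$ that is exact for polynomials
of degree less than $|Z|$. The estimate equals $(L_Zf)^{(j)}(p)$
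(\cite{fornberg}), so the estimated Taylor polynomial is $L_Zf$ for every choice
of $p$. Because we take $Z$ to be the whole set of inputs, our model also has
zero empirical risk, although it comes from a formula and not from a search.

The proof never requires the individual derivative estimates to be accurate, and
under the hypotheses of the theorem they need not be. If $\Pb_\Xc$ is uniform on
$\{0,1\}$, the targets $0$ and $\sin(\pi x)$ produce identical data but have
different derivatives at both points. The derivative estimation step of
\cite{schmidt} therefore does not apply to this marginal, whereas the proof
above covers it without a separate case.
\end{remark}

\subsection{Proof of the Lemma}\label{subsec:lemma}

\begin{proof}[Proof of Lemma~\ref{lemma:loo}]
Let $d+1$ be the number of distinct values among $x_0,\ldots,x_m$. If the value
$x_i$ occurs more than once, then $x_i\in Z_i$ and $\Delta_i=0$. In particular,
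we may assume $d\geq1$. At most $d+1\leq2^d$ indices $i$ remain. For each of
them $x_i\notin Z_i$ and $|Z_i|=d$, so \eqref{eq:remainder} and
\eqref{eq:derivative} give $\Delta_i\leq K^de^{KR}(2R)^d/d!$. Hence
\[
\sum_{i=0}^m\Delta_i\leq e^{KR}\,\frac{(4KR)^d}{d!}\leq e^{KR}e^{4KR}=e^{5KR}.
\qedhere
\]
\end{proof}

\end{document}
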